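# On the long-time response to bounded controls of viscous Cahn–Hilliard systems with hyperbolic relaxation of the chemical potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with a three-dimensional viscous Cahn–Hilliard system in which the chemical potential has inertia and a distributed control acts through a first-order actuator. We ask how large the state can become if the control obeys fixed, time-independent box constraints while the horizon $T$ tends to infinity. For coercive potentials of polynomial type, of any degree, the order parameter stays bounded in $H^2$ and the chemical potential in every $H^\sigma$ with $\sigma<1$. The energy norm is the exact borderline: unless the box reduces to a single control, the largest reachable wave energy grows like $\ln T$, with explicit upper and lower constants that do not depend on the potential. For the logarithmic potential we start from a homogeneous rest state. If the potential has positive second derivative there, small controls preserve a uniform separation from the pure phases. In the unit ball, however, and under a sufficiently large but fixed control bound, controls depending on $T$ bring the order parameter within $\exp(-cT^{1/4})$ of a pure phase. Without inertia this cannot happen.

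## 1 Introduction

Let $\Omega$ be a smooth, bounded and connected open subset of $\mathbb R^3$, and write $Q_T:=\Omega\times(0,T)$ for $0<T\le\infty$. We consider the controlled system

$$\alpha\partial_{tt}\mu+\partial_t\varphi-\Delta\mu=0\quad\text{in }Q_\infty,\tag{1.1}$$
$$\tau\partial_t\varphi-\Delta\varphi+f'(\varphi)=\mu+w\quad\text{in }Q_\infty,\tag{1.2}$$
$$\gamma\partial_tw+w=u\quad\text{in }Q_\infty,\tag{1.3}$$
$$\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=0\quad\text{on }\partial\Omega\times(0,\infty),\tag{1.4}$$
$$\mu(0)=\mu_0,\quad\partial_t\mu(0)=\nu_0,\quad\varphi(0)=\varphi_0,\quad w(0)=w_0,\tag{1.5}$$

with controls in

$$\mathcal U_{\rm ad}:=\{u\in L^\infty(Q_\infty):\ \underline u(x)\le u(x,t)\le\overline u(x)\ \text{a.e.}\}.$$

Here $\varphi$ is the order parameter, $\mu$ is the chemical potential, and $w$ is the force that the actuator (1.3) produces from the control. The model potentials are

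$$f_{\rm reg}(r)=\tfrac14(r^2-1)^2,\qquad f_{\log}(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-c_1r^2,\quad c_1>1.$$

The energy carried by the waves of the chemical potential is

$$E_u(t):=\int_\Omega\big(\alpha|\partial_t\mu(t)|^2+|\nabla\mu(t)|^2\big).$$

Our question is the following.

**(Q)** *Given enough time, can admissible controls store arbitrarily much energy in the chemical potential, or push the order parameter arbitrarily close to a pure phase?*

The inertial term in (1.1) was introduced by Colli and Sprekels [6]. In [7] they added the actuator and the box constraints and studied an optimal control problem, whose counterpart for $\alpha=0$ is treated in [8]. Extensions to tumor growth are found in [3, 4, 5]. These works use a fixed horizon, and the basic estimate of [6] rests on Gronwall's lemma. For the autonomous viscous Cahn–Hilliard equation, bounds and separation that are uniform in time are classical [14]. To our knowledge, no such bound has been proved for (1.1)–(1.5) with a nonconvex potential, even for $u=0$.

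We show that, for polynomial-type potentials, $\varphi$ remains bounded while $\sup_uE_u(T)$ grows like $\ln T$. The growth occurs as soon as $\underline u<\overline u$ on some set of positive measure. The mechanism is as follows. A wave with Laplace eigenvalue $\lambda$ is damped at the rate $1/(2\alpha\lambda)$, and the control reaches it through (1.3) and (1.2) with a gain of the same order $1/\lambda$. Each dyadic frequency band can therefore store an energy of order one, and about $\ln T$ bands can be filled before time $T$. For $f_{\log}$ in a ball, we also focus the stored waves. With a large enough control bound, this destroys the uniformity in $T$ of the separation property.

Slow damping of high frequencies is well known for linear hyperbolic–parabolic systems [10]. Its consequences have been studied for bounded inputs in [17], and for periodic forcing, derivative loss and resonance in [9, 13, 15]. Our Lemma 3.2 is a linear estimate of this kind. The new points are the large-data bound for the nonconvex problem, the exact order of growth, and the loss of separation.

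We borrow three classical devices:

- Looking backward from a time of maximal energy is the idea of F. Riesz's rising sun lemma. Related arguments for forced waves appear in [1].
- Lower bounds by Gaussian sums of eigenfunctions follow the tradition of Paley and Zygmund; see [2].
- The cancellation that keeps our focusing control bounded is that of the Hardy–Littlewood series [18, Ch. V].

Section 2 lists the assumptions and the results. Section 3 analyzes a linear reference system. The uniform bounds and the logarithmic law are proved in Section 4, and Section 5 treats the logarithmic potential.

We close with some notation. Let $H:=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, let $V:=H^1(\Omega)$, and let $W:=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$. The operator $A:=-\Delta$ with domain $W$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and real orthonormal eigenfunctions $e_j$. We put

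$$B:=I+A,\qquad\Lambda_j:=1+\lambda_j,\qquad\omega_j:=\sqrt{\lambda_j/\alpha},\qquad v_j:=(v,e_j),\qquad|v|_\sigma^2:=\sum_j\Lambda_j^\sigma v_j^2 .$$

Thus $|\cdot|_{-1}$, $|\cdot|_1$ and $|\cdot|_2$ are norms on $V^*$, $V$ and $W$. For $0\le\sigma\le1$, $|\cdot|_\sigma$ is equivalent to the norm of $H^\sigma(\Omega)$. Moreover, $\|v\|_4\le C|v|_{3/4}$ and $\|v\|_\infty\le C|v|_{7/4}$. The symbol $*$ denotes convolution over $(0,t)$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the data, including $\alpha$. They never depend on time or on the choice of $u\in\mathcal U_{\rm ad}$.

## 2 General assumptions and main results

We work under the hypotheses of [7], with time-independent bounds for the controls.

**(A1)** $\alpha\in(0,1]$, $\tau>0$ and $\gamma>0$ are fixed.

**(A2)** $f=f_1+f_2$. The function $f_1:\mathbb R\to[0,+\infty]$ is convex and lower semicontinuous, $f_1(0)=0$, and $D(\partial f_1)=(r_-,r_+)$ with $-\infty\le r_-<0<r_+\le+\infty$. The derivative of $f_2:\mathbb R\to\mathbb R$ is Lipschitz continuous. Both functions are of class $C^3$ in $(r_-,r_+)$, and $f_1'(r)\to\pm\infty$ as $r\to r_\pm$.

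**(A3)** $\mu_0,\varphi_0\in W$, $\nu_0\in V$, $w_0\in L^\infty(\Omega)$, and $r_-<\varphi_0<r_+$ in $\overline\Omega$.

**(A4)** $\underline u,\overline u\in L^\infty(\Omega)$, and $\rho:=(\overline u-\underline u)/2\ge0$.

We quote the following result from [7, Thm. 2.1]; see also [6].

**Theorem 2.1.** *Assume (A1)–(A3). For every finite $T$ and every $u\in L^\infty(Q_T)$, the system (1.1)–(1.5) has a unique solution on $(0,T)$ with*

$$\mu\in W^{2,\infty}(0,T;H)\cap W^{1,\infty}(0,T;V)\cap L^\infty(0,T;W),$$
$$\varphi\in W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W),\qquad w\in W^{1,\infty}(0,T;L^\infty(\Omega)).$$

*The function $\varphi$ is continuous on $\overline{Q_T}$ and takes its values in a compact subset of $(r_-,r_+)$.*

Solutions thus exist for all times, and (1.3) gives $|w|+|\partial_tw|\le C$ for $u\in\mathcal U_{\rm ad}$. Since $f''$ is bounded below, the usual comparison principle holds for (1.2) with a given right-hand side.

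We call the system **confined** if a single compact subinterval of $(r_-,r_+)$ contains $\varphi(x,t)$ for all $x$, all $t\ge0$ and all $u\in\mathcal U_{\rm ad}$. Our first result concerns potentials of polynomial type, by which we mean the following.

**(A5)** $(r_-,r_+)=\mathbb R$, and there are $q,c_0,C_0>0$ such that
$$f''(r)\ge c_0|r|^q-C_0,\qquad|f''(r)|+|f'''(r)|\le C_0(1+|r|^q)\qquad\text{for all }r\in\mathbb R.$$

Every polynomial of even degree at least four with positive leading coefficient satisfies (A2) and (A5). In particular, $f_{\rm reg}$ does.

**Theorem 2.2.** *Under (A1)–(A5), the system is confined.*

**Theorem 2.3.** *Assume (A1)–(A4), and let the system be confined. Then, for all $u\in\mathcal U_{\rm ad}$, $t\ge0$ and $\varepsilon\in(0,1]$,*

$$|\varphi(t)|_2+\|\partial_t\varphi(t)\|+|\mu(t)|_{1-\varepsilon}+|\partial_t\mu(t)|_{-\varepsilon}\le C_\varepsilon,\tag{2.1}$$
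$$E_u(t)\le C\Big(1+\int_0^t\frac{\|\partial_tw(s)\|^2}{1+t-s}\,ds\Big).\tag{2.2}$$

*The largest reachable energy $E^*(T):=\sup_{u\in\mathcal U_{\rm ad}}E_u(T)$ satisfies*

$$\frac{\alpha}{\pi\gamma^2}\,\frac{\|\rho\|_1^2}{|\Omega|}\le\liminf_{T\to\infty}\frac{E^*(T)}{\ln T}\le\limsup_{T\to\infty}\frac{E^*(T)}{\ln T}\le\frac{\alpha}{2\gamma^2}\,\|\rho\|_2^2 .\tag{2.3}$$

*Moreover, there is a single $u\in\mathcal U_{\rm ad}$ for which $\limsup_{t\to\infty}E_u(t)/\ln t$ is at least the leftmost quantity in (2.3).*

For constant $\rho$, the two bounds in (2.3) differ only by the factor $2/\pi$. By (2.2), the energy stays bounded for every time-independent control.

For the logarithmic potential we start at rest.

**(A6)** $f=f_{\log}$, $\varphi_0=m\in(-1,1)$ is constant, $\mu_0=f'(m)$, $\nu_0=w_0=0$, and $\overline u=-\underline u=R$ for a constant $R>0$.

The smallest reachable distance from the pure phases is

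$$\operatorname{sep}_R(T):=\inf_{u\in\mathcal U_{\rm ad}}\ \min_{\overline{Q_T}}\,(1-|\varphi|).$$

**Theorem 2.4.** *Assume (A1) and (A6).*

*(i) For every $R$ there is $C>0$ such that $\operatorname{sep}_R(T)\ge\exp(-C(1+T)^{3/4})$ for all $T>0$.*

*(ii) If $f''(m)>0$, there is $R_0>0$ such that the system is confined for $R\le R_0$. Theorem 2.3 then applies.*

*(iii) If $\Omega$ is the unit ball, there are $R_1,T_1,c>0$ such that*
$$\operatorname{sep}_R(T)\le\exp(-cT^{1/4})\qquad\text{for all }R\ge R_1\text{ and }T\ge T_1 .$$

*(iv) If instead $\alpha=0$, with the initial conditions for $\mu$ omitted, then the system is confined for every $\Omega$, $m$ and $R$.*

**Remark 2.5.** The controls used in (iii) depend on $T$. We do not determine the optimal exponent between $1/4$ and $3/4$, nor whether (iii) holds in every domain.

## 3 The linear response

Let $a>0$. For a locally bounded function $g:[0,\infty)\to H$, we denote by $\mathcal R_ag=(\eta,\psi)$ the solution of

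$$\alpha\partial_{tt}\eta+\partial_t\psi+A\eta=0,\qquad\tau\partial_t\psi+(A+a)\psi=\eta+g,\qquad\eta(0)=\partial_t\eta(0)=\psi(0)=0,\tag{3.1}$$

understood mode by mode. Let $G_j$ be the inverse Laplace transform of $1/P_j$, where

$$P_j(z):=(\alpha z^2+\lambda_j)(\tau z+\lambda_j+a)+z .$$

Then $G_j(0)=G_j'(0)=0$, and

$$\eta_j=-G_j'*g_j,\qquad\eta_j'=-G_j''*g_j,\qquad\psi_j=(\alpha G_j''+\lambda_jG_j)*g_j .\tag{3.2}$$

We also set $\Gamma_j:=\sqrt\alpha\,G_j'+i\sqrt{\lambda_j}\,G_j$ and, for $j\ge1$,

$$\hat z_j:=i\omega_j-\frac1{2\alpha\lambda_j},\qquad\Gamma_j^0(t):=\frac{e^{\hat z_jt}}{\sqrt\alpha\,\lambda_j}.$$

**Lemma 3.1.** *For all $t\ge0$ and all $j$, with $j\ge1$ in (3.6),*

$$|G_j'(t)|\le C\Lambda_j^{-1}e^{-ct/\Lambda_j},\tag{3.3}$$
$$|G_j''(t)|\le C\big(\Lambda_j^{-1/2}e^{-ct/\Lambda_j}+e^{-c\Lambda_jt}\big),\tag{3.4}$$
$$|\alpha G_j''(t)+\lambda_jG_j(t)|\le C\big(\Lambda_j^{-2}e^{-ct/\Lambda_j}+e^{-c\Lambda_jt}\big),\tag{3.5}$$
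$$|\Gamma_j(t)-\Gamma_j^0(t)|\le C\big(\Lambda_j^{-3/2}e^{-ct/\Lambda_j}+\Lambda_j^{-1}e^{-c\Lambda_jt}\big).\tag{3.6}$$

*Proof.* We drop the index $j$ and expand
$$P(z)=\alpha\tau z^3+\alpha(\lambda+a)z^2+(\tau\lambda+1)z+\lambda(\lambda+a).$$
For $\lambda>0$, all roots have negative real part by the Routh–Hurwitz criterion, because
$$\alpha(\lambda+a)(\tau\lambda+1)-\alpha\tau\lambda(\lambda+a)=\alpha(\lambda+a)>0 .$$
For $\lambda=0$ we have $P=z(\alpha\tau z^2+\alpha az+1)$, so $G'$ and $G''$ decay exponentially. It therefore suffices to consider large $\lambda$.

In the disk $|z-i\omega|\le1$, the equation $P(z)=0$ reads
$$z-i\omega=-\frac{z}{\alpha(z+i\omega)(\tau z+\lambda+a)} .$$
The right-hand side equals $-(2\alpha\lambda)^{-1}+O(\lambda^{-3/2})$ throughout the disk. Rouché's theorem and the formula for the sum of the roots give the three roots

$$z_+=\hat z+O(\lambda^{-3/2}),\qquad z_-=\overline{z_+},\qquad z_0=-\lambda/\tau+O(1)\in\mathbb R .\tag{3.7}$$

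Consequently,

$$G(t)=\sum_{z\in\{z_+,z_-,z_0\}}\frac{e^{zt}}{P'(z)},\qquad P'(z_\pm)=\pm2i\alpha\omega\lambda\,\big(1+O(\lambda^{-1/2})\big),\qquad P'(z_0)\asymp\lambda^2 .\tag{3.8}$$

This yields (3.3) and (3.4). It also yields (3.5), since $\alpha z_\pm^2+\lambda=-z_\pm/(\tau z_\pm+\lambda+a)=O(\lambda^{-1/2})$.

In $\Gamma$, the coefficients of $e^{z_+t}$, $e^{z_-t}$ and $e^{z_0t}$ are $(\sqrt\alpha\lambda)^{-1}+O(\lambda^{-3/2})$, $O(\lambda^{-5/2})$ and $O(\lambda^{-1})$, respectively. Finally,
$$|e^{z_+t}-e^{\hat zt}|\le C\lambda^{-3/2}\,t\,e^{-t/(4\alpha\lambda)}\le C\lambda^{-1/2}e^{-ct/\lambda},$$
and (3.6) follows. ∎

For $\varepsilon\in(0,1]$, let $\kappa_\varepsilon(t):=\min\{t^{-1+\varepsilon/2},\,t^{-1-\varepsilon/2}\}$. This kernel is decreasing and integrable on $(0,\infty)$.

**Lemma 3.2.** *Let $(\eta,\psi)=\mathcal R_ag$, $\sigma\in\mathbb R$ and $\varepsilon\in(0,1]$. Then*

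$$|\eta(t)|_\sigma+|\partial_t\eta(t)|_{\sigma-1}+|\psi(t)|_{\sigma+2}\le C_\varepsilon\int_0^t\kappa_\varepsilon(t-s)\,|g(s)|_{\sigma+\varepsilon}\,ds .\tag{3.9}$$

*If $g(0)=0$ and $\|g\|+\|\partial_tg\|\le M$ on $(0,t)$, then*

$$|\eta(t)|_{1-\varepsilon}+|\partial_t\eta(t)|_{-\varepsilon}+|\psi(t)|_2+|\partial_t\psi(t)|_{2-\varepsilon}\le C_\varepsilon M .\tag{3.10}$$

*Proof.* By Lemma 3.1, the multipliers $\Lambda^{-\varepsilon/2}|G'|$, $\Lambda^{-(1+\varepsilon)/2}|G''|$ and $\Lambda^{1-\varepsilon/2}|\alpha G''+\lambda G|$ are all bounded by
$$C\big(\Lambda^{-1-\varepsilon/2}e^{-ct/\Lambda}+\Lambda^{1-\varepsilon/2}e^{-c\Lambda t}\big)\le C_\varepsilon\kappa_\varepsilon(t),$$
uniformly in $\Lambda\ge1$. Hence (3.9) follows from (3.2) and Minkowski's inequality.

If $g(0)=0$, then $(\partial_t\eta,\partial_t\psi)=\mathcal R_a\partial_tg$. We apply (3.9) with $\sigma=-\varepsilon$ to $g$ and to $\partial_tg$. This bounds $\eta$ and $\partial_t\eta$ in $|\cdot|_{-\varepsilon}$, $\partial_{tt}\eta$ in $|\cdot|_{-1-\varepsilon}$, and $\psi$ and $\partial_t\psi$ in $|\cdot|_{2-\varepsilon}$. The first equation in (3.1) then bounds $|A\eta|_{-1-\varepsilon}$, and the second bounds $\|A\psi\|$. ∎

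**Splitting of the state.** Let $(\mu_L,\varphi_L)$ be the solution given by Theorem 2.1 for the same data and control, but for the potential $r^2/2$. Then

$$(\mu,\varphi)=(\mu_L,\varphi_L)+\mathcal R_1\big(\varphi-f'(\varphi)\big),\qquad(\mu_L,\varphi_L)=(\mu^\circ,\varphi^\circ)+\mathcal R_1(w-w_0),\tag{3.11}$$

where $(\mu^\circ,\varphi^\circ)$ corresponds to the potential $r^2/2$ and the time-independent force $w_0$.

Computing mode by mode, one sees that $\alpha\|\partial_t\mu^\circ\|^2+\|\nabla\mu^\circ\|^2+\tau\|\partial_t\varphi^\circ\|^2$ is nonincreasing. It is finite at $t=0$ by (A3). The spatial means of $\mu^\circ$ and $\varphi^\circ$ are bounded, since they solve a linear system with constant forcing and the stable characteristic polynomial $\alpha\tau z^2+\alpha z+1$. Thus

$$|\mu^\circ|_1+\|\partial_t\mu^\circ\|+|\varphi^\circ|_2\le C,\tag{3.12}$$

and (3.10) gives, for all times,

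$$|\mu_L|_{1-\varepsilon}+|\partial_t\mu_L|_{-\varepsilon}+|\varphi_L|_2\le C_\varepsilon .\tag{3.13}$$

**An energy identity.** Let $(\eta,\psi)$ have the regularity stated in Theorem 2.1 and satisfy the first equation and the initial conditions in (3.1). Integration in time gives

$$\alpha\partial_t\eta+A(1*\eta)=-\psi .\tag{3.14}$$

Testing this by $B\eta$, we find that

$$\mathcal F:=\tfrac12\big(\alpha|\eta|_1^2+|A^{1/2}(1*\eta)|_1^2+\tau|\psi|_1^2\big)\quad\text{satisfies}\quad\mathcal F'=(\tau\partial_t\psi-\eta,B\psi).\tag{3.15}$$

Since $|A^{1/2}v|_1\asymp\|Av\|$, equation (3.14) also shows that

$$\mathcal F^{1/2}\asymp|\eta|_1+\|\partial_t\eta\|+|\psi|_1 .\tag{3.16}$$

## 4 Uniform bounds and growth of the energy

### 4.1 Confinement for potentials of polynomial type

*Proof of Theorem 2.2.* Let $g:=\varphi-f'(\varphi)$ and $(\eta,\psi):=\mathcal R_1g=(\mu-\mu_L,\varphi-\varphi_L)$. Define $\mathcal F$ by (3.15), and set
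$$D:=1+\|A\varphi\|^2+\int_\Omega\big(|\varphi|^{q+2}+|\varphi|^q|\nabla\varphi|^2\big).$$
Then $|\varphi|_2^2\le CD$. The Sobolev inequality for $|\varphi|^{1+q/2}$ gives $\|\varphi\|_{3(q+2)}^{q+2}\le CD$.

**First estimate.** Since $\tau\partial_t\psi-\eta=\varphi_L-A\psi-f'(\varphi)$, identity (3.15) becomes
$$\mathcal F'+\|A\psi\|^2+\|\nabla\psi\|^2+\int_\Omega f'(\varphi)\psi+\int_\Omega h\,\nabla\varphi\cdot\nabla\psi=C_0(\varphi,A\psi)+(\varphi_L,B\psi),$$
where $h:=f''(\varphi)+C_0\ge c_0|\varphi|^q$.

By (A5), $f'(r)r\ge c|r|^{q+2}-C$ and $|f'(r)|\le C(1+|r|^{q+1})$. As $\varphi_L$ is bounded in $W$, we obtain
$$\int_\Omega f'(\varphi)\psi\ge c\int_\Omega|\varphi|^{q+2}-C,$$
$$\int_\Omega h\,\nabla\varphi\cdot\nabla\psi\ge\frac12\int_\Omega h|\nabla\varphi|^2-\frac12\|h\|_{3/2}\|\nabla\varphi_L\|_6^2\ge\frac{c_0}2\int_\Omega|\varphi|^q|\nabla\varphi|^2-CD^{q/(q+2)} .$$
The right-hand side of the identity is at most $\frac12\|A\psi\|^2+CD^{2/(q+2)}$, and $\|A\psi\|^2\ge\frac12\|A\varphi\|^2-C$. Young's inequality therefore yields

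$$\mathcal F'+cD\le C .\tag{4.1}$$

Now fix $T>0$, let $t^*$ be a maximum point of $\mathcal F$ on $[0,T]$, and put
$$S:=1+\mathcal F(t^*)^{1/2},\qquad K:=1+\max_{\overline{Q_T}}|\varphi| .$$
Because $\mathcal F(t^*)\ge\mathcal F(t^*-\ell)$, (4.1) implies $\int_{t^*-\ell}^{t^*}D\le C\ell$ for every $\ell\in[0,t^*]$. A decreasing kernel is a superposition of indicator functions of intervals $(0,\ell)$. Hence

$$\int_0^{t^*}\kappa_{1/8}(t^*-s)\,D(s)\,ds\le C\int_0^\infty\kappa_{1/8}\le C .\tag{4.2}$$

**Second estimate.** We bound $K$ in terms of $S$. By (3.13) and (3.16), $\|\mu+w\|_4\le CS$ on $[0,T]$. By (A5), there is $M_0\ge1+\|\varphi_0\|_\infty$ such that, for every $M\ge M_0$,
$$\pm f'(\pm r)\ge\theta(r-M)\quad\text{for }r\ge M,\qquad\text{where }\theta:=c_0M^q/2 .$$
Let $Y\ge0$ solve $\tau\partial_tY+AY+\theta Y=|\mu+w|$ with $Y(0)=0$. Then $M+Y$ is a supersolution of (1.2), and $-M-Y$ is a subsolution.

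The Neumann heat semigroup maps $L^4(\Omega)$ into $L^\infty(\Omega)$ with norm at most $C(1+t^{-3/8})$. Thus $Y\le CS\theta^{-5/8}$, and
$$K\le1+M+CSM^{-5q/8}.$$
The choice $M=M_0S^{8/(8+5q)}$ gives $K\le CS^{8/(8+5q)}$. In particular,

$$K^q\le CS^{8/5}.\tag{4.3}$$

**Conclusion of the proof.** Assumption (A5) gives
$$|g|_1^2\le C\int_\Omega\big(1+|\varphi|^{2q+2}+(1+|\varphi|^{2q})|\nabla\varphi|^2\big)\le CK^qD .$$
Moreover, $\partial_{\mathbf n}g=0$ and $\Delta g=(1-f''(\varphi))\Delta\varphi-f'''(\varphi)|\nabla\varphi|^2$, so that $|g|_2\le CK^qD$. By interpolation and (4.3),
$$|g|_{9/8}\le|g|_1^{7/8}|g|_2^{1/8}\le CK^{9q/16}D\le CS^{9/10}D\quad\text{a.e. in }(0,T).$$
We apply (3.9) at $t^*$ with $\sigma=1$ and $\varepsilon=1/8$. Together with (3.16) and (4.2), this yields $S\le1+CS^{9/10}$. Hence $S$ and $K$ are bounded independently of $T$ and $u$. ∎

### 4.2 The logarithmic law

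*Proof of Theorem 2.3.* **Reduction to the linear response.** Let again $g=\varphi-f'(\varphi)$ and $(\eta,\psi)=\mathcal R_1g$. By confinement, $f'(\varphi)$, $f''(\varphi)$ and $f'''(\varphi)$ are uniformly bounded. We use (3.9) three times with $\varepsilon=1$, together with (3.13):

- Since $g$ is bounded in $H$, the choice $\sigma=-1$ bounds $\varphi$, and hence $g$, in $V$.
- The choice $\sigma=0$ then bounds $\varphi$, and hence $g$, in $W$.
- The choice $\sigma=1$ finally gives $|\eta|_1+\|\partial_t\eta\|\le C$.

With (3.13) and (1.2), this proves (2.1).

By (3.11) and (3.12), only $\mathcal R_1(w-w_0)$ can make an unbounded contribution to $E_u$. By (3.2), the energy of its $j$-th mode is $|\Gamma_j*(\partial_tw)_j|^2$. The kernel $\Gamma_0$ decays exponentially, and (3.6) gives $\sup_{j\ge1}|\Gamma_j(s)-\Gamma_j^0(s)|\le C(1+s)^{-3/2}$. Therefore

$$E_u(t)^{1/2}=\|L_t\partial_tw\|_{\ell^2}+O(1),\qquad L_tv:=\Big(\int_0^t\Gamma_j^0(s)\,v_j(t-s)\,ds\Big)_{j\ge1}.\tag{4.4}$$

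Write $u=u_c+v$, where $u_c:=(\overline u+\underline u)/2$ and $|v|\le\rho$. Then $\gamma\partial_tw=v+p$, where $p:=u_c-w$ and $\partial_tp$ are bounded in $H$. The function $\Gamma_j^0/\hat z_j$ is a primitive of $\Gamma_j^0$, and $\sup_j|\Gamma_j^0(s)/\hat z_j|\le C(1+s)^{-3/2}$. An integration by parts thus shows that $\|L_tp\|_{\ell^2}\le C$. Consequently,

$$E_u(t)^{1/2}=\gamma^{-1}\|L_tv\|_{\ell^2}+O(1).\tag{4.5}$$

**Upper bounds.** For any real-valued $v$, there is a phase $\vartheta$ such that $|(L_tv)_j|=\int_0^t\operatorname{Re}(e^{i\vartheta}\Gamma_j^0(s))\,v_j(t-s)\,ds$. The Cauchy–Schwarz inequality gives

$$|(L_tv)_j|^2\le\beta_j\int_0^t\frac{v_j(t-s)^2}{1+s}\,ds,\qquad\beta_j:=\sup_\vartheta\frac1{\alpha\lambda_j^2}\int_0^\infty(1+s)\,e^{-s/(\alpha\lambda_j)}\cos^2(\omega_js+\vartheta)\,ds .\tag{4.6}$$

From $2\cos^2y=1+\cos2y$ we see that $\beta_j\to\alpha/2$. Summing (4.6) with $\partial_tw$ in place of $v$, we obtain (2.2) from (4.4).

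For $|v|\le\rho$, any fixed finite set of modes contributes only $O(1)$ to $L_tv$, since each $\Gamma_j^0$ is integrable. Summing (4.6) over the remaining modes and using (4.5), we obtain the upper bound in (2.3).

**Lower bound.** Let $\mathcal M_T:=\sup_{|v|\le\rho}\|L_Tv\|_{\ell^2}$. For a finitely supported complex sequence $b$, put
$$X(x,s):=\operatorname{Re}\sum_{j\ge1}\overline{b_j}\,\Gamma_j^0(s)\,e_j(x).$$
The choice $v(x,T-s)=\rho(x)\operatorname{sign}X(x,s)$ shows that

$$\mathcal M_T\,\|b\|_{\ell^2}\ge\int_\Omega\rho(x)\int_0^T|X(x,s)|\,ds\,dx .\tag{4.7}$$

We take $b_j=\lambda_j^{-3/4}\chi_j$ for $0<\lambda_j\le T\ln T$, and $b_j=0$ otherwise. Here the $\chi_j$ are independent standard complex Gaussian variables with $\mathbb E|\chi_j|^2=1$.

We use Weyl's law and its interior pointwise form (for the latter, see [11]). As $\lambda\to\infty$,
$$\#\{j:\lambda_j\le\lambda\}\sim\frac{|\Omega|\lambda^{3/2}}{6\pi^2},\qquad\sum_{\lambda_j\le\lambda}e_j(x)^2\sim\frac{\lambda^{3/2}}{6\pi^2}\quad\text{for every }x\in\Omega .$$
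The first relation gives $\mathbb E\|b\|_{\ell^2}^2\sim|\Omega|\ln T/(4\pi^2)$.

The variable $X(x,s)$ is a centered real Gaussian with variance
$$\frac1{2\alpha}\sum_{0<\lambda_j\le T\ln T}\lambda_j^{-7/2}e^{-s/(\alpha\lambda_j)}e_j(x)^2 .$$
Fix $0<y_1<y_2$. If $s\le T$ and $\ln T\ge y_2$, this sum contains all terms with $y_1s<\lambda_j\le y_2s$. By the pointwise Weyl law,
$$\lim_{s\to\infty}s^2\sum_{y_1s<\lambda_j\le y_2s}\lambda_j^{-7/2}e^{-s/(\alpha\lambda_j)}e_j(x)^2=\frac1{4\pi^2}\int_{y_1}^{y_2}y^{-3}e^{-1/(\alpha y)}\,dy .$$
The last integral tends to $\alpha^2$ as $y_1\to0$ and $y_2\to\infty$. Since $\mathbb E|X|=(2\,\mathbb EX^2/\pi)^{1/2}$, it follows that
$$\liminf_{T\to\infty}\frac1{\ln T}\int_0^T\mathbb E|X(x,s)|\,ds\ge\frac1{2\pi}\sqrt{\frac\alpha\pi}\qquad\text{for every }x\in\Omega .$$
Taking expectations in (4.7) and using Fatou's lemma in $x$, we arrive at
$$\liminf_{T\to\infty}\frac{\mathcal M_T}{\sqrt{\ln T}}\ge\sqrt{\frac{\alpha}{\pi|\Omega|}}\;\|\rho\|_1 .$$
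By (4.5), this is the lower bound in (2.3).

**A single control.** Choose $v^n$ with $|v^n|\le\rho$ and $\|L_{2^n}v^n\|_{\ell^2}\ge\mathcal M_{2^n}-1$. Set $v:=0$ on $(0,1]$ and $v:=v^n$ on $(2^{n-1},2^n]$ for $n\ge1$. Since $v-v^n$ vanishes on the second half of $(0,2^n)$, (4.6) gives $\|L_{2^n}(v-v^n)\|_{\ell^2}\le C$. Thus $u=u_c+v$ has the asserted property. ∎

## 5 The logarithmic potential

In this section we assume (A6). Then $f'(r)=\ln\frac{1+r}{1-r}-2c_1r$ and $f''\ge-2c_1$. Comparison with constants in (1.2) shows that

$$|\mu+w|\le M\ \text{ in }Q_T\quad\Longrightarrow\quad1-|\varphi|\ge c\,e^{-M}\ \text{ in }Q_T .\tag{5.1}$$

### 5.1 Lower bounds for the separation

*Proof of Theorem 2.4(i).* We apply (3.15) to $(\eta,\psi):=(\mu-f'(m),\varphi-m)$ and obtain
$$\mathcal F'+(A\psi,B\psi)=(w,B\psi)-(f'(\varphi)-f'(m),B\psi)\le C|\psi|_2+2c_1|\psi|_1^2 .$$
Since $|\psi|\le2$, we have $|\psi|_1^2\le\|\psi\|\,|\psi|_2\le C|\psi|_2$. Hence $\mathcal F'+c|\psi|_2^2\le C$. It follows that $|\eta|_1\le CT^{1/2}$ on $[0,T]$ and that $\int_0^T|\psi|_2\le CT$.

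By (3.14), $\eta_j=-\alpha^{-1}\cos(\omega_j\,\cdot)*\psi_j$, and so $|\eta|_2\le CT$. Agmon's inequality gives
$$\|\eta\|_\infty\le C|\eta|_1^{1/2}|\eta|_2^{1/2}\le CT^{3/4}.$$
The claim follows from (5.1). ∎

*Proof of Theorem 2.4(ii).* Let $a:=f''(m)>0$. The same pair $(\eta,\psi)$ equals $\mathcal R_ag$ with
$$g=w-\big(f'(m+\psi)-f'(m)-a\psi\big).$$
Put $N(t):=\max_{\overline{Q_t}}|\psi|$. As long as $N(t)\le(1-|m|)/2$, estimate (3.9) with $\sigma=-1/4$ and $\varepsilon=1/4$ gives $N(t)\le C(R+N(t)^2)$, with $C$ independent of $R$. The function $N$ is continuous and $N(0)=0$. For small $R$, it therefore remains below $2CR<(1-|m|)/2$ for all times. ∎

*Proof of Theorem 2.4(iv).* This is a standard argument (cf. [14]), which we include for comparison. By [7, Thm. 5.1] and [8], the system with $\alpha=0$ has a unique strong solution, with $\varphi$ in the spaces of Theorem 2.1 and $\mu\in L^\infty(0,T;W)$. By (5.1), it is separated on finite intervals. The mean of $\varphi$ equals $m$.

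On functions with zero mean, $(v_1,v_2)_*:=((\tau+A^{-1})v_1,v_2)$ is equivalent to the inner product of $H$. Eliminating $\mu$, we have
$$(\partial_t\varphi,v)_*+(\nabla\varphi,\nabla v)+(f'(\varphi),v)=(w,v)\qquad\text{for all }v\in V\text{ with zero mean}.$$
Let $\Psi:=\int_\Omega(\frac12|\nabla\varphi|^2+f(\varphi))$ and $y:=\|\partial_t\varphi\|_*^2$. We test the equation by $\partial_t\varphi$ and by $\varphi-m$, and its time derivative by $\partial_t\varphi$. Using $f'(r)(r-m)\ge c|f'(r)|-C$, we obtain, in this order,
$$\Psi'+\tfrac12y\le C,\qquad|\Psi|+\|f'(\varphi)\|_1\le C(1+y^{1/2}),\qquad y'\le C(1+y).$$
For large $M$, these inequalities imply $(y+M\Psi)'+c(y+M\Psi)\le C$. Thus $y$ is bounded. Then $A\mu=-\partial_t\varphi$ is bounded in $H$, and the mean of $\mu$ is bounded by (1.2). Hence $\mu$ is bounded in $W\subset L^\infty(\Omega)$, and (5.1) applies with a bound independent of $T$. ∎

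### 5.2 A focusing wave

From now on, $\Omega$ is the unit ball, $r=|x|$, and
$$d(x,t):=|x|^2+(T-t)^2+T^{-1}.$$

**Lemma 5.1.** *There are $c,C>0$ with the following property. For every sufficiently large $T$, there is $g\in W^{1,\infty}(0,T;L^\infty(\Omega))$ with $g(0)=0$ and $|g|+|\partial_tg|\le C$ such that $(\eta,\psi)=\mathcal R_1g$ satisfies*

$$\eta\ge c\,d^{-1/4}-C\qquad\text{for }|x|\le\tfrac12,\quad T-\tfrac12\sqrt\alpha\le t\le T .\tag{5.2}$$

*Proof.* Only radial modes occur in this proof, and we number them consecutively. Besides the constant $e_0$, they are
$$e_n=a_n\frac{\sin k_nr}{r},\qquad\lambda_n=k_n^2,\qquad\tan k_n=k_n,\qquad n\ge1 .$$
With $p_n:=\pi(n+\frac12)$, we have $k_n=p_n-\arctan(1/k_n)$. Therefore
$$k_n=p_n-p_n^{-1}+O(n^{-3}),\qquad k_{n+1}-k_n>\pi,\qquad a_n^2=(2\pi)^{-1}+O(n^{-1}).$$
The functions $h_n(x):=\sin k_nr$ satisfy $|(h_n,e_l)|\le C$ and

$$(h_n,e_n)\,e_n=\Big(\frac12+O(n^{-1})\Big)\frac{\sin k_nr}{r}.\tag{5.3}$$

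Fix a nonnegative function $\zeta\in C_c^\infty(1,2)$ with $\zeta\not\equiv0$. Let $N$ be the largest integer with $2p_N^2\le T$, so that $N\asymp\sqrt T$. We define
$$g(x,T-s):=-\sum_{n=1}^Np_n^{-3/2}\,\zeta(s/p_n^2)\cos(\omega_ns)\,h_n(x),\qquad0\le s\le T .$$
Then $|g|\le C$ and $g(0)=0$, and the sum vanishes for $s\le p_1^2$.

**First step: the bound for $\partial_tg$.** Differentiating $\zeta$ produces a bounded sum. Replacing the factor $\omega_n$ by $p_n/\sqrt\alpha$ in the remaining sum produces a bounded error. It thus suffices to bound
$$\sum_{n\le N}p_n^{-1/2}\,\zeta(s/p_n^2)\,e^{ik_ny},\qquad y=s/\sqrt\alpha\pm r,\quad s>p_1^2 .$$
Here $y\asymp s$, and only indices $n\asymp s^{1/2}$ contribute. Replacing $k_ny$ by $\Phi(n):=y(p_n-p_n^{-1})$ changes each phase by $O(s^{-1/2})$, and hence the sum by $O(s^{-1/4})$.

We use van der Corput's second derivative test [16, Thm. 5.9]: if $|\Phi''|\asymp\delta$ on an interval $J$ of length at least one, then
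$$\Big|\sum_{n\in J}e^{i\Phi(n)}\Big|\le C\big(|J|\delta^{1/2}+\delta^{-1/2}\big).$$
In our range, $|\Phi''(n)|=2\pi^2y/p_n^3\asymp s^{-1/2}$, so all partial sums of $e^{i\Phi(n)}$ are $O(s^{1/4})$. The weights $p_n^{-1/2}\zeta(s/p_n^2)$ have supremum and total variation $O(s^{-1/4})$. Summation by parts gives $|\partial_tg|\le C$.

**Second step: the response.** For $0\le t'\le1$, (3.2) gives
$$\eta(\cdot,T-t')=\sum_{n=1}^N\sum_{l\ge0}p_n^{-3/2}I_{nl}\,(h_n,e_l)\,e_l,\qquad I_{nl}:=\int_{p_n^2}^{2p_n^2}G_l'(s-t')\,\zeta(s/p_n^2)\cos(\omega_ns)\,ds .$$
Choose $l_0$ such that (3.7) and (3.8) apply for $l\ge l_0$. By (3.3), $|I_{nl}|\le C$, so the modes $l<l_0$ contribute $O(1)$ in the maximum norm.

For $l\ge l_0$, the kernel $G_l'$ is a sum of three decaying exponentials $e^{zt}$ with coefficients $O(l^{-2})$. If $n\ne l$, each exponent satisfies $|z\pm i\omega_n|\ge c|n-l|$. Two integrations by parts give
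$$|I_{nl}|\le C\,l^{-2}n^{-2}|n-l|^{-2}.$$
Since $\|e_l\|_\infty\le Cl$, these terms also contribute $O(1)$.

On the diagonal, we use $\sqrt\alpha\,G_n'=\operatorname{Re}\Gamma_n$. By (3.6), the kernel $G_n'(t)$ differs from $(\alpha\lambda_n)^{-1}e^{-t/(2\alpha\lambda_n)}\cos\omega_nt$ by $O(n^{-1})$ in $L^1(0,\infty)$. We insert
$$2\cos(\omega_n(s-t'))\cos(\omega_ns)=\cos(\omega_nt')+\cos(\omega_n(2s-t'))$$
and integrate the second term by parts. The result is
$$I_{nn}=c_\zeta\cos(\omega_nt')+O(n^{-1}),\qquad c_\zeta:=\frac1{2\alpha}\int_1^2e^{-y/(2\alpha)}\zeta(y)\,dy>0 .$$
Together with (5.3) and $|\sin(k_nr)/r|\le k_n$, this gives

$$\eta(x,T-t')=\frac{c_\zeta}2\sum_{n=1}^Np_n^{-3/2}\,\frac{\sin k_nr}{r}\cos(\omega_nt')+O(1).\tag{5.4}$$

**Third step: positivity.** Let $0<r\le\frac12$ and $y_0:=t'/\sqrt\alpha\le\frac12$. We have
$$\frac{\sin k_nr}{r}\cos(\omega_nt')=\frac{k_n}{2r}\int_{y_0-r}^{y_0+r}\cos(k_ny)\,dy .$$
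Replacing $k_n$ by $p_n$ on the right-hand side changes (5.4) by $O(1)$. Up to a bounded error, $\eta(x,T-t')$ is therefore $c_\zeta/2$ times the mean value over $[y_0-r,y_0+r]\subset[-1,1]$ of
$$F(y):=\sum_{n=1}^Np_n^{-1/2}\cos(p_ny).$$

Next, $\int_{\pi n}^{\pi(n+1)}\cos(\xi y)\,d\xi=2y^{-1}\sin(\pi y/2)\cos(p_ny)$, and $|\xi^{-1/2}-p_n^{-1/2}|\le Cn^{-3/2}$ on this interval. Hence
$$\frac{2\sin(\pi y/2)}{y}\,F(y)=\int_0^{\pi(N+1)}\xi^{-1/2}\cos(\xi y)\,d\xi+O(1).$$
The factor on the left lies in $[2,\pi]$ for $|y|\le1$.

The Fresnel integral $\int_0^z\xi^{-1/2}\cos\xi\,d\xi$ is positive for $z>0$, behaves like $2\sqrt z$ near zero, and tends to $\sqrt{\pi/2}$ at infinity. It is thus at least $c\min\{\sqrt z,1\}$, and
$$F(y)\ge c\min\{N,|y|^{-1}\}^{1/2}-C .$$
Since $|y|\le Cd^{1/2}$ on $[y_0-r,y_0+r]$ and $N\ge cd^{-1/2}$, we obtain (5.2). The case $r=0$ follows by continuity. ∎

### 5.3 Loss of uniform separation

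*Proof of Theorem 2.4(iii).* Let $R\ge1$, let $t_0\le\min\{\gamma,\sqrt\alpha/2\}$ be a positive number to be chosen below, and put $t_*:=T-t_0$. Until $t_0$ is fixed, all constants are independent of $T$, $R$ and $t_0$.

**First step: storing the wave.** We multiply the function $g$ of Lemma 5.1 by a small positive factor independent of $T$, and keep the notation $(\eta,\psi)=\mathcal R_1g$. By (3.10), the factor can be chosen so that

$$|\psi|\le\tfrac12(1-|m|),\qquad|\partial_t\psi|_{7/4}+|\partial_t\eta|_{-1}\le C\qquad\text{on }[0,T].\tag{5.5}$$

Inequality (5.2) becomes $\eta\ge\theta d^{-1/4}-C$ with a fixed $\theta>0$. On $(0,t_*)$, we define
$$w:=g+f'(m+\psi)-f'(m)-\psi,\qquad u:=\gamma\partial_tw+w .$$
Then $w(0)=0$ and $|w|+|u|\le C$. By (3.1), the triple $(f'(m)+\eta,\,m+\psi,\,w)$ solves (1.1)–(1.5) on $(0,t_*)$.

This triple has the regularity required in Theorem 2.1, because $(\eta,\psi)$ is itself the state for the potential $r^2/2$, zero data and the control $\gamma\partial_tg+g$. By uniqueness, it is the state belonging to $u$.

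**Second step: a final push.** We set $u:=R$ for $t>t_*$ and denote the resulting state by $(\mu,\varphi,w)$. On $J:=(t_*,T)$, let
$$\xi:=\mu-f'(m)-\eta,\qquad X:=\|\partial_t\varphi\|_{L^\infty(J;H)}+\|\partial_t\varphi\|_{L^2(J;V)} .$$
The function $\xi$ solves $\alpha\partial_{tt}\xi+A\xi=\partial_t\psi-\partial_t\varphi$ with zero Cauchy data at $t_*$. Duhamel's formula and (5.5) give

$$\|\xi\|_{L^\infty(J;W)}+\|\partial_t\xi\|_{L^\infty(J;H)}\le C\|\partial_t\psi-\partial_t\varphi\|_{L^1(J;V)}\le C(1+t_0^{1/2}X).\tag{5.6}$$

By Theorem 2.1, we may differentiate (1.2) in time, as an identity in $L^2(0,T;V^*)$. In particular, $\partial_t\varphi$ is continuous with values in $H$, and $\|\partial_t\varphi(t_*)\|\le C$ by (5.5). On $J$ we have
$$\tau\partial_{tt}\varphi+A\partial_t\varphi+f''(\varphi)\partial_t\varphi=\partial_t\eta+\partial_t\xi+\partial_tw,\qquad|\partial_tw|\le CR .$$
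We test by $\partial_t\varphi$, use $f''\ge-2c_1$, and estimate $\partial_t\eta$ in $L^2(J;V^*)$ and the other two sources in $L^1(J;H)$. With (5.5) and (5.6), this yields
$$X\le C\big(1+t_0^{3/2}X+Rt_0\big).$$
For small $t_0$, it follows that $X\le C(1+Rt_0)$. Then (5.6) gives $|\xi|\le C(1+Rt_0^{3/2})$.

On the other hand, (1.3) implies that, for $t\ge T-t_0/2$,
$$w\ge R\big(1-e^{-t_0/(2\gamma)}\big)-C\ge\frac{Rt_0}{4\gamma}-C .$$
We now fix $t_0$, independently of $R$ and $T$, so small that the term $CRt_0^{3/2}$ is at most $Rt_0/(8\gamma)$. In the cylinder $Z:=\{|x|<\frac12\}\times(T-t_0/2,T)$, we then have

$$\mu+w\ge\theta d^{-1/4}+\frac{Rt_0}{8\gamma}-C .\tag{5.7}$$

**Conclusion of the proof.** The function $v:=1-\varphi\in(0,2)$ satisfies $f'(\varphi)\le C-\ln v$. By (1.2) and (5.7),
$$\tau\partial_tv-\Delta v+\ln v\le C-\frac{Rt_0}{8\gamma}-\theta d^{-1/4}\qquad\text{in }Z .$$
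We compare $v$ with
$$\tilde v:=M\exp(-\theta d^{-1/4}),\qquad M:=2\exp\big(\theta(t_0/2)^{-1/2}\big).$$
On the parabolic boundary of $Z$ we have $d\ge t_0^2/4$, and hence $\tilde v\ge2>v$. The function $y\mapsto\exp(-\theta y^{-1/4})$ has bounded first and second derivatives on $(0,\infty)$. Therefore
$$\tau\partial_t\tilde v-\Delta\tilde v+\ln\tilde v\ge-C-\theta d^{-1/4}\qquad\text{in }Z,$$
with $C$ independent of $T$ and $R$.

Take $R=R_1$ so large that $R_1t_0/(8\gamma)$ exceeds the sum of the constants in these two inequalities, and that $R_1$ bounds the control of the first step. We subtract the inequalities and test by $(v-\tilde v)^+$, as in the usual weak comparison argument [12]. Since the logarithm is increasing, we obtain $v\le\tilde v$ in $Z$. By continuity,
$$1-\varphi(0,T)\le M\exp(-\theta T^{1/4}).$$
The control is admissible for every $R\ge R_1$, and the assertion follows with $c=\theta/2$ and $T_1$ sufficiently large. ∎

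**Remark 5.2.** A large control bound is needed only for the final push. If the first step is carried out on all of $(0,T)$, the control is bounded by a constant multiple of the small factor chosen there. In the unit ball, every $R>0$ therefore allows $\mu(0,T)\ge c_RT^{1/4}$ for large $T$, even when $\varphi$ remains confined by Theorem 2.4(ii).
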